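# Continuous-Time Influence Estimation in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable algorithms for viral marketing under a deadline assume an oracle for the expected number of users that a seed set reaches in time. Existing oracles average independent simulations. When rare large cascades matter, they need a number of simulations proportional to the number $n$ of users, so their worst-case running time is quadratic.

We show that almost linear time suffices. Consider any directed network with $m$ edges whose transmission times have nondecreasing hazard rates, such as exponential or Rayleigh times. In time $(m+n)\,n^{o(1)}\epsilon^{-2}$ we build an oracle that estimates the influence of any seed set $S$, for any window up to $T$, within a factor $1\pm\epsilon$. A query takes time $|S|\,n^{o(1)}\epsilon^{-2}$. The window is not relaxed, cascades may be arbitrarily deep, and rates may be as large as $\exp(n^{o(1)})/T$. The same bounds hold for arbitrary transmission distributions on $n^{o(1)}$ discrete time steps.

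The algorithm is a signed multilevel splitting scheme. Its main new ingredient is a set of *decoy futures*, which cancel in expectation and prevent a node's infection time from being revised too often.

## 1 Introduction

A platform that sells viral campaigns has to predict how many users each campaign will reach before its deadline. Du, Liang, Balcan and Song (2013) formulated the resulting allocation problem, with one continuous-time diffusion network per product and with limits on budgets and user attention. Their running times are nearly linear in the network size. These bounds rely on the influence estimator ConTinEst (Du, Song, Gomez-Rodriguez and Zha, 2013), used with $O(1/\eps^2)$ simulations.

However, the proved sample bound for ConTinEst (Theorem 1 of that paper) is proportional to the variance of the cascade size, and this factor cannot be dropped. Give a user $u$ one outgoing edge, of rate $1/(nT)$, leading into a very fast directed cycle through all other users. The influence of $u$ is close to $2$, but the edge fires in only about one simulation in $n$. Simulating the network, or searching backward from a typical user, costs $\Omega(n)$. Both methods therefore spend $\Omega(n^2)$ time before they notice half of $u$'s influence.

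A worst-case oracle has to cope with three things at once.

- **Rare cascades.** Much of a seed's influence may come from events of probability about $1/n$, and different seeds depend on different events.
- **Exact deadlines.** The oracle must account for when a user is reached, and a small change in timing can change the outcome.
- **Many time scales.** Rates may differ by many orders of magnitude, so the network cannot be copied once per time step.

To our knowledge, the best previous worst-case bound for estimating the influence of every user within a constant factor is $\widetilde O(n(m+n))$. Sketches (Cohen, 1997; Cohen et al., 2014; Spaeh et al., 2026) reduce the cost of each simulation but not the number of simulations. Sadeh, Cohen and Kaplan (2020) showed, by an example of the above kind, that $\Omega(n)$ independent simulations are needed even for two-step cascades. Their oracle accordingly allows an error proportional to the influence of the best single user.

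Reverse sampling leads to fast influence *maximization* (Borgs et al., 2014; Tang et al., 2015; Seddighin, 2026; Zhang, 2026), again because errors are measured against the best seeds. That accuracy is insufficient when those seeds are ineligible or unaffordable. Without deadlines, Feng, Fu and Guo (2026) approximate the probability that one node reaches another in time $\widetilde O(nm\epsilon^{-2})$, even when that probability is exponentially small.

Our contributions are as follows.

- We give an almost-linear-time oracle with relative error for continuous-time networks with nondecreasing hazard rates (Theorem 2). This class contains both families used in the experiments of Du, Liang, Balcan and Song: exponential, and Weibull with shape at least one.
- We give such an oracle for arbitrary transmission distributions on $n^{o(1)}$ time steps (Theorem 1). This includes step-limited independent cascades, where the simulation lower bound above applies.
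- We deduce a worst-case almost-linear running time for uniform-cost allocation of multiple products, with any set of eligible seeds and up to $n^{o(1)}$ seeds per product (Corollary 1).

Several ingredients are borrowed. Splitting goes back to Kahn and Harris (1951), and discarding retrials when they leave a rare region is the RESTART idea (Villén-Altamirano and Villén-Altamirano, 1991). Feng, Fu and Guo also restart searches and estimate probabilities in decreasing order. Lemma 2 is a graphical representation in the style of Harris (1978). Lemma 3 is modeled on an inequality for undirected percolation conjectured by Kozma and Nitzan (2024) and since proved (see Jiang et al., 2026). We need directions and lengths but can afford a logarithmic loss, and we give a short direct proof. We have not seen the decoy construction elsewhere.

We first formalize the problem, then describe the algorithm and its guarantees. Complete proofs are in the appendix.

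## 2 Problem Formulation

### 2.1 Diffusion Model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. Each edge has an independent transmission time $\tau_e\in(0,\infty]$. With $d$ denoting shortest-path distance, the influence of $S$ by time $t$ is
$$\sigma(S,t)=\mathbb E\,|\{v:d(S,v)\le t\}|.$$
Fix a horizon $T>0$. We consider two cases.

- **Case C (continuous).** We have $\Pr[\tau_e>t]=e^{-\Lambda_e(t)}$, where $\Lambda_e(t)=\int_0^t\lambda_e$ and the hazard rate $\lambda_e$ is finite and nondecreasing on $[0,T]$. Put $\rho=2+T\sum_e\lambda_e(T)$.
- **Case D (discrete).** The horizon $T$ is an integer, and each $\tau_e$ has an arbitrary distribution on $\{1,2,\dots\}\cup\{\infty\}$.

We charge unit cost for real arithmetic (including exponentials, logarithms and rounding), uniform random numbers, and evaluations of distribution functions.

Let $\epsilon,\delta\in(0,1/2]$. An **oracle of cost $K$** is a randomized data structure of size $Kn$, built in time $K(m+n)$, that answers a query $(S,t)$ deterministically in time $K|S|$. For each fixed nonempty $S$ and $t\in[0,T]$, the answer must lie in $(1\pm\epsilon)\sigma(S,t)$ with probability at least $1-\delta$. Our bounds use the abbreviation
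$$\Psi(\kappa)=\kappa^{O(1)}\exp\!\Big(O\big(\sqrt{\log(n/\epsilon)\,\log\kappa}\,\big)\Big).$$
This is $n^{o(1)}$ whenever $2\le\kappa\le n^{o(1)}$ and $\epsilon\ge n^{-O(1)}$.

### 2.2 Hitting Probabilities

In Case D, put $M=T+2$. In Case C, let $M=2^h$ be the least power of two with $M\ge2+4n\rho/\epsilon$. Measure time in units of $\eta=T/(M-2)$ and round transmission times up to integers. In Case C the running time will depend on $M$ only through $h$.

Reverse all edges. Add an origin $o$ with an edge to every node, independently of length $1$ with probability $p=\epsilon/(4n)$ and of length $\infty$ otherwise. The algorithm works in this reversed network.

A **state** is a pair $(x,t)$ with $t\in\{0,\dots,M-1\}$. It is *reached* if the distance from $o$ to $x$ is at most $t$. Let $q(Q)$ be the probability that some state of $Q$ is reached, and write $q(x,t)$ for a single state.

**Lemma 1.** *For nonempty $S$ and $t\in[0,T]$, the set $Q=S\times\{1+\lfloor t/\eta\rfloor\}$ satisfies $q(Q)\ge p$ and*
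$$(1-\epsilon/2)\,\sigma(S,t)\le q(Q)/p\le\sigma(S,t).$$

It therefore suffices to estimate $q(Q)$ within $1\pm\epsilon/4$ for sets $Q=S\times\{t_0\}$.

A set of states is **upper** if it is closed under increasing the time coordinate, and **lower** if it is closed under decreasing it. We write $A^\uparrow$ for the smallest upper set containing $A$.

### 2.3 Independent Links

In Case C we use a random graph on the states. It has all **waiting arcs** $(x,t)\to(x,t+1)$, together with **links** that are open independently.

Each link $(o,0)\to(x,1)$ is open with probability $p$. For any other edge $e=(y,x)$, put $g_e(0)=0$ and $g_e(k)=\Lambda_e(k\eta)-\Lambda_e((k-1)\eta)$. For $t,k\ge1$, the link $(y,t)\to(x,t+k)$ is open with probability
$$1-\exp\big(-[g_e(k)-g_e(k-1)]\big).$$
This is a probability because the hazard rate is nondecreasing.

**Lemma 2.** *The set of states reachable from $(o,0)$ in this graph has the same law as the set of reached states. Moreover, for an edge $e$ not leaving $o$, the probability that no open link of $e$ starts during $[t_1,t_2)$ and arrives by time $t$ is*
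$$\exp\big(-\Lambda_e(\eta(t-t_1)^+)+\Lambda_e(\eta(t-t_2)^+)\big).\tag{1}$$

## 3 Algorithm

Fix an integer $\Gamma\ge2$. A **ladder** of height $L$ is a chain of lower sets $U_0\supseteq\dots\supseteq U_L$, where $U_0$ contains all states. Put $U_{L+1}=\emptyset$. We store the ladder as deadlines $t_j(x)$, so that $U_j=\{(x,t):t\le t_j(x)\}$. The ladder is **valid** if, for $1\le j\le L$,
$$q(x,t)\le2\Gamma^{-j}\ \text{ on }U_j,\qquad q(x,t)\ge\tfrac12\Gamma^{-j}\ \text{ outside }U_j.$$
The ladder will be built one level at a time using the estimator itself.

### 3.1 Packets

A **packet** $\pi$ describes an unfinished search. It has a set $A$ of source states and an upper set $B$, its **context**, of states already accounted for. For each level $j$ it defines a random **cluster** $C_j(\pi)$, obtained by continuing the search and accepting new arrivals only in $U_j$.

In Case C, a packet is just $(A,B)$. For a lower set $U$, let $C_U(A,B)$ be the set of states reachable from $A\setminus B$, without entering $B$, by waiting arcs and by open links that end in $U$. Put $C_j(\pi)=C_{U_j}(A,B)$. We always discard sources in $B$ and keep only the earliest source at each node. This changes no cluster.

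In Case D, a packet is a triple $(A,P,B)$ associated with a current time $s$. Nodes represented in $B$ were settled by time $s$. The sources are at other nodes and have time $s$. The set $P$ contains pending arrivals at later times. To obtain $C_j(\pi)$, run Dijkstra's algorithm on the unsettled nodes from $A\cup(P\cap U_j)$, with fresh transmission times, ignoring new arrivals outside $U_j$. Then take the upper closure of the newly settled states.

In both cases, define the **value** of a packet for a query $Q$, and its **load** at $(x,s)$, by
$$v_j(\pi)=\mathbf 1[Q\cap B=\emptyset]\,\Pr[Q\cap C_j(\pi)\ne\emptyset],$$
$$u_j(\pi;x,s)=\Pr[(x,t)\in C_j(\pi)\text{ for some }t\le s].$$
Both are nonincreasing in $j$. The initial packet $\pi_0$ has source $(o,0)$ and nothing else, so $v_0(\pi_0)=q(Q)$ and $u_0(\pi_0;x,s)=q(x,s)$. At the other end, $C_{L+1}(\pi)=A^\uparrow\setminus B$, so $v_{L+1}(\pi)\in\{0,1\}$ requires no sampling.

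### 3.2 Signed Splitting

A **level-$j$ trial** on $\pi$ outputs a random list of signed packets. Their total level-$(j+1)$ value will have mean $v_j(\pi)-v_{j+1}(\pi)$. Trials do not depend on $Q$.

> **Algorithm 1: Expand$(\pi,\ell,\varsigma)$**
>
> 1. Record $\pi$ with weight $\varsigma\,\Gamma^{-\ell}$. We call $\ell$ the level of $\pi$.
> 2. For each $j=\ell,\dots,L$, run $\Gamma^{j+1-\ell}$ independent level-$j$ trials on $\pi$.
> 3. Whenever such a trial outputs $\pi'$ with sign $\varsigma'$, call Expand$(\pi',j+1,\varsigma\varsigma')$.

A **run** is one call to Expand$(\pi_0,0,+1)$. Its estimate of $q(Q)$ is
$$Z(Q)=\sum_{\text{recorded }\pi}\operatorname{weight}(\pi)\,v_{L+1}(\pi).$$

**The trial in Case D.** Run the level-$j$ search. At each time $t$ after the current one, first settle the arrivals in $U_{j+1}$ and draw their outgoing transmission times. Let $B_t$ be the resulting context, and let $P_t$ be the later pending arrivals in $U_j$ at unsettled nodes. Let $A_t$ be the arrivals at time $t$, at unsettled nodes, that lie in $U_j\setminus U_{j+1}$. If $A_t\ne\emptyset$, output
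$$+(A_t,P_t,B_t)\qquad\text{and}\qquad-(\emptyset,P_t,B_t).$$
Then settle $A_t$ and continue.

**The trial in Case C.** We need three definitions.

- For $U'\subseteq U$, the **overflow** into $U$ of a cluster $C_{U'}(A,B)$ is the set of states in $U\setminus U'$ that receive an open link from the cluster.
- At level $j$, put $U[b]=U_{j+1}\cup\{(x,t)\in U_j:t<b\}$. This is a lower set, and $U[M]=U_j$.
- Suppose all sources have times below $b$. The **exit set** of $C_{U[b]}(A,B)$ consists of its states of time at least $b$ that receive a waiting arc or an open link from one of its states of time below $b$.

The trial draws $C_0\sim C_{U_{j+1}}(A,B)$, together with its overflow $X$ into $U_j$, and calls Sweep$([0,M),X,B\cup C_0)$. Every draw below uses fresh links.

> **Algorithm 2: Sweep$([a,b),A,B)$**
>
> 1. If $A\subseteq B$, return. If $b=a+1$, output $+(A,B)$ and return.
> 2. Draw $h$ independent exit sets of $C_{U[b]}(A,B)$. Their union $F$ is the set of **decoys**.
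> 3. Draw $C\sim C_{U[b]}(A,B)$. Output $+(F,B)$ and $-(F,B\cup C)$.
> 4. Draw $C_F\sim C_{U[b]}(F,B)$ and put $B'=B\cup C_F$.
> 5. Let $c=(a+b)/2$, and let $A_1$ contain the sources of time below $c$. Call Sweep$([a,c),A_1,B')$.
> 6. Draw $C_1\sim C_{U[c]}(A_1,B')$, together with its overflow $X$ into $U[b]$. Call Sweep$([c,b),(A\setminus A_1)\cup X,B'\cup C_1)$.

**Remark 1.** In every call to Sweep, the sources lie in $U_j\setminus U_{j+1}$ and have times in $[a,b)$. Sources of time at least $b$, such as the decoys, have the same cluster under $U[b]$ as under $U_{j+1}$.

**Remark 2.** A trial that receives no arrival in $U_j$ outputs nothing. The implementation skips such trials without enumerating them.

## 4 Theoretical Guarantees

We first analyze Algorithm 1 under four conditions on the trials. We then check these conditions in the simpler discrete case, and finally in continuous time.

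### 4.1 Signed Splitting

**Intuition.** The algorithm spends few samples on states that are likely to be reached. This is safe only if those states, even collectively, are unlikely to lead to a rare query set. A union bound would lose a factor of $n$. The next lemma loses only a logarithm. Write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

**Lemma 3.** *Consider a finite directed graph with independent edge lengths in $[0,\infty]$. For a node $o$, nonempty node sets $W,S$, and finite $s,t\ge0$,*
$$\min_{w\in W}\Pr[d(o,w)\le s]\cdot\Pr[d(W,S)\le t]\le H_{|W|}\Pr[d(o,S)\le s+t].$$

Accordingly, put $\beta_j=2H_n\Gamma^{j+1}q(Q)$ for $j<L$, and $\beta_L=1$.

To measure work, consider a trial on a packet with sources $A$ and context $B$. It **handles** node $x$ once for each draw that finds a state of $x$ outside both $B\cup A^\uparrow$ and the current context. It also handles $x$ once for each output packet with a source or pending arrival at $x$.

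Let $Y=\sum\pm v_{j+1}(\pi')$, summed over the outputs of a level-$j$ trial on $\pi$. The trials have **overhead $\kappa$** if the following hold for every valid ladder and all $j,\pi,Q,x,s$:

- **(T1)** $\mathbb EY=v_j(\pi)-v_{j+1}(\pi)$.
- **(T2)** $\operatorname{Var}Y\le\kappa\beta_jv_j(\pi)$.
- **(T3)** $\mathbb E\sum v_{j+1}(\pi')\le\kappa v_j(\pi)$ and $\mathbb E\sum u_{j+1}(\pi';x,s)\le\kappa u_j(\pi;x,s)$.
- **(T4)** The trial handles $x$ at most $\kappa\,u_j(\pi;x,t_j(x))$ times in expectation.

**Lemma 4.** *With overhead $\kappa$ and a valid ladder, $\mathbb EZ(Q)=q(Q)$ and*
$$\operatorname{Var}Z(Q)\le2H_n(1+\kappa)^{L+1}\max\{q(Q),\Gamma^{-L-1}\}^2.$$
*A run handles each node at most $2\Gamma(1+\kappa)^{L+1}$ times in expectation.*

Balancing $\Gamma$ against $(1+\kappa)^{L+1}$ gives the oracle.

**Lemma 5.** *In either case, if the trials have overhead $\kappa\ge\max\{2,\log_2M\}$, there is an oracle of cost $\epsilon^{-2}\log(1/\delta)\,\Psi(\kappa)$.*

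### 4.2 Few Time Steps

**Intuition.** At each time step, the trial measures what the likely arrivals add to the value of the rare part of the search. Lemma 3 bounds this difference. The trial copies its pending arrivals twice per step, which is affordable when there are few steps.

**Theorem 1.** *In Case D there is an oracle of cost $\epsilon^{-2}\log(1/\delta)\,\Psi(T+2)$.*

**Analysis.** The differences telescope in expectation, and there are at most $M$ of them. Appendix A.3 verifies that the overhead is $2M+1$.

### 4.3 Continuous Time

**Intuition.** We can no longer copy the search at every step. Instead, Sweep completes the rare part of the search in advance and stores it in the context. Later sources then pay only for the nodes whose times they improve.

This creates a new difficulty. One node might be improved in every time interval, each time by a tiny amount, and exact deadlines prevent us from ignoring these improvements.

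The decoys resolve it. Before entering an interval, we simulate it $h$ times and add the consequences to the context. The real continuation is exchangeable with these simulations, so it beats all of them at a given node with probability at most $1/(h+1)$. The two packets of Step 3 undo the effect of the decoys on the expectation.

**Theorem 2.** *In Case C there is an oracle of cost*
$$\epsilon^{-2}\log(1/\delta)\,\Psi\big(\log_2(n\rho/\epsilon)\big).$$
*In particular, if $\rho\le\exp(n^{o(1)})$ and $\epsilon,\delta\ge n^{-O(1)}$, it is built in time $(m+n)n^{o(1)}\epsilon^{-2}$ and answers queries in time $|S|n^{o(1)}\epsilon^{-2}$.*

**Analysis.** Write $v_U(A,B)$ for the value defined using $C_U(A,B)$. The first claim allows a search to be interrupted and resumed with fresh links.

**Claim 1.** *Let $A'\subseteq A$ and $U'\subseteq U$. Let $C_1=C_{U'}(A',B)$ have overflow $X$ into $U$. Then*
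$$C_U(A,B)=C_1\sqcup C_U\big((A\setminus A')\cup X,\;B\cup C_1\big).$$
*Given $(C_1,X)$, the second cluster has the same law as with fresh links. Consequently,*
$$v_U(A,B)=v_{U'}(A',B)+\mathbb E\,v_U\big((A\setminus A')\cup X,\;B\cup C_1\big).\tag{2}$$

For a call $K=([a,b),A,B)$, put $w(K)=v_{U[b]}(A,B)$. If $K$ has children $K_1,K_2$, put
$$Y_K=v_{j+1}(F,B)-v_{j+1}(F,B\cup C)+w(K_1)+w(K_2).$$

**Claim 2.** *Every call has $w(K)\le\beta_j$. For a fixed call with children,*
$$\mathbb EY_K=w(K),\qquad\mathbb EY_K^2\le(2h+4)\beta_jw(K),$$
$$\mathbb E[w(K_1)+w(K_2)]\le w(K),\qquad\mathbb E\,v_{j+1}(F,B)\le h\,w(K).$$

For any call, let $\widetilde C$ be a fresh cluster $C_{U[b]}(A,B')$, with $B'$ drawn as in Steps 2 and 4. For calls that stop at Step 1, these draws are made only in the analysis.

**Claim 3.** *For every fixed call and node $x$, the probability that $\widetilde C$ contains some $(x,t)$ with $t\ge b$ is at most $1/(h+1)$.*

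Now fix $(x,s)$, and let $u(K)$ be the probability that $C_{U[b]}(A,B)$ contains some $(x,t)$ with $t\le s$. The recursion has depth $h$. By Claim 3, the load grows at each depth by a factor close to $1$ rather than $2$.

**Claim 4.** *For a fixed root call $K_0$, the sum over its recursion tree satisfies $\mathbb E\sum_Ku(K)\le7h^2u(K_0)$.*

Together the claims give overhead $36h^3$, and Theorem 2 follows from Lemma 5.

### 4.4 Multiple Products

Consider the uniform-cost problem of Du, Liang, Balcan and Song (2013). Product $i\in\mathcal L$ has a network $(V,E_i)$, a window $T_i$, a weight $a_i>0$, and a limit of $b_i\le b$ seeds. Each user accepts a limited number of products. We also allow an arbitrary set of eligible product–user pairs. The objective is $\sum_ia_i\sigma_i(S_i,T_i)$.

**Corollary 1.** *Suppose each network is in Case C with $\rho\le\exp(n^{o(1)})$, or in Case D with $T_i\le n^{o(1)}$. With probability at least $1-\delta$, a $(1/3-\epsilon)$-approximate allocation can be found in time*
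$$n^{o(1)}\operatorname{poly}(b/\epsilon)\,\log(|\mathcal L|/\delta)\sum_i(|E_i|+n).$$

The ratio is the classical one for greedy selection (Fisher et al., 1978). What is new is that the running time holds without any assumption on cascade variance or on the influence of the eligible users.

## 5 Conclusion

Influence under a deadline can be estimated with relative error in almost linear time, even when independent simulation needs quadratic time. The results are asymptotic, and we have not evaluated the algorithm experimentally. Two questions remain open. One is whether $n^{o(1)}$ can be replaced by a polylogarithm. The other is whether Theorem 2 extends to hazard rates that decrease, for which the representation by independent links is unavailable.

## A Complete Proofs

### A.1 Probabilistic Lemmas

**Proof of Lemma 1.** Let $N$ be the number of nodes within rounded distance $\lfloor t/\eta\rfloor$ of $S$ in the original graph. Then $q(Q)=\mathbb E[1-(1-p)^N]$. Since $1\le N\le n$, we have $q(Q)\ge p$ and
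$$(1-\epsilon/4)\,p\,\mathbb EN\le q(Q)\le p\,\mathbb EN.$$
In Case D, $\mathbb EN=\sigma(S,t)$.

In Case C, rounding lengthens a simple path by less than $n\eta$ original time units. A node $v$ counted by the influence but not by $N$ therefore lies outside $S$ and has $d(S,v)\in(t-n\eta,t]$. For some edge $e=(x,v)$, the sum $\tau_e+d_{G-v}(S,x)$ then lies in this interval. The two summands are independent, and $\tau_e$ has density at most $\lambda_e(T)$ on $[0,T]$. Hence
$$0\le\sigma(S,t)-\mathbb EN\le n\eta\sum_e\lambda_e(T)\le\epsilon/4.$$
The lemma follows because $\sigma(S,t)\ge1$. ∎

**Proof of Lemma 2.** The two processes agree at times $0$ and $1$. Condition on their history before time $t\ge2$, and let $D(y)$ be the time at which $y$ was first reached. In the transmission model, an unreached node $x$ stays unreached at time $t$ with probability
$$\prod_{e=(y,x):\ y\ne o,\ D(y)<t}\exp\big(-g_e(t-D(y))\big),$$
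independently over $x$.

In the link graph, the links ending at time $t$ are independent of the history. The exponents of the links from reached states of $y$ to $(x,t)$ telescope to $g_e(t-D(y))$. The transition laws therefore agree. Summing the exponents over starting times in $[t_1,t_2)$ and arrival times up to $t$ gives (1). ∎

**Proof of Lemma 3.** Let $R=\{v:d(o,v)\le s\}$ and $C=\{v:d(v,S)\le t\}$. Let $C'$ be an independent copy of $C$, and put $\phi(X)=H_{|X\cap W|}$. Let $\mathcal H$ be the event $d(o,S)\le s+t$.

For a fixed node set $R_0$, the event $R=R_0$ depends only on edges with tail in $R_0$. Let $C^{R_0}$ be the set of nodes within distance $t$ of $S\setminus R_0$ after $R_0$ is deleted. It is independent of that event and is contained in $C\setminus R_0$.

Outside $\mathcal H$, the sets $R$ and $C$ are disjoint. Every node on a shortest path from a node of $C$ to $S$ is itself in $C$, so in this situation $C=C^R$. Therefore
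$$\mathbb E[\phi(C)\mathbf 1_{\mathcal H^c}]\le\mathbb E\,\phi(C^R)\le\mathbb E\,\phi(C'\setminus R).$$
Subtracting from $\mathbb E\phi(C)=\mathbb E\phi(C')$ gives
$$\mathbb E[\phi(C')-\phi(C'\setminus R)]\le H_{|W|}\Pr[\mathcal H].$$
If $k=|C'\cap W|\ge1$, the difference on the left is at least $|C'\cap W\cap R|/k$. Its mean given $C'$ is at least $\min_{w\in W}\Pr[w\in R]$. Finally, $\Pr[k\ge1]=\Pr[d(W,S)\le t]$. ∎

### A.2 Signed Splitting

**Proof of Lemma 4.** Write $\ell(\pi)$ for the level of a recorded packet. Reveal the trials in increasing order of level. Before level $j$ is revealed, all packets of level at most $j$ are known. By (T3) and monotonicity in the level, induction on $j$ gives
$$\mathbb E\sum_{\ell(\pi)\le j}\Gamma^{-\ell(\pi)}v_j(\pi)\le(1+\kappa)^jq(Q),\tag{3}$$
$$\mathbb E\sum_{\ell(\pi)\le j}\Gamma^{-\ell(\pi)}u_j(\pi;x,s)\le(1+\kappa)^jq(x,s).\tag{4}$$

Put $Z_j=\sum_{\ell(\pi)\le j}\operatorname{weight}(\pi)\,v_j(\pi)$. Then $Z_0=q(Q)$ and $Z_{L+1}=Z(Q)$. By (T1), the difference $Z_{j+1}-Z_j$ is a sum of conditionally independent terms $\pm\Gamma^{-j-1}(Y-\mathbb EY)$, one for each level-$j$ trial. Thus $(Z_j)$ is a martingale. By (T2) and (3),
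$$\operatorname{Var}Z(Q)\le\sum_{j=0}^L\Gamma^{-j-1}\beta_j\,\kappa(1+\kappa)^j\,q(Q).$$
Each factor $\Gamma^{-j-1}\beta_j$ equals $2H_nq(Q)$ or $\Gamma^{-L-1}$, and $\sum_j\kappa(1+\kappa)^j\le(1+\kappa)^{L+1}$. This proves the variance bound.

By (T4), (4) and validity, the expected number of times level-$j$ trials handle $x$ is at most
$$\Gamma^{j+1}\kappa(1+\kappa)^jq(x,t_j(x))\le2\Gamma\kappa(1+\kappa)^j.$$
Here $q(x,-1)=0$. Summing over $j$ completes the proof. ∎

**Proof of Lemma 5.** In this proof, $\widetilde O$ hides powers of $\log(nM/\epsilon)$.

*Drawing clusters.* Store the context as its earliest time at each node. Expand each output packet immediately, so that context changes can be undone in stack order.

Draw clusters by Dijkstra's algorithm. In Case C, settling a node adds one interval of new states. Since the accepted sets are lower, only the earliest arrival along each outgoing edge matters, for both the cluster and its overflow. We sample that arrival from (1) by binary search. Exit sets are drawn in the same way, using only links that start before $b$. Handling $x$ thus costs $\widetilde O(\deg x)$, counting incoming and outgoing edges.

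*Skipping empty trials.* After recording a packet, add $A^\uparrow$ to the context once for all its trials. In Case C this is justified by Claim 1 with $U'=\emptyset$.

For each level $j$ and each edge leaving a source, compute the probability that its earliest arrival lies in $U_j$ and outside the context. Generate the indices of the trials in which this happens by geometric jumps. Draw the corresponding conditional arrival times, and group them by trial. Execute only the trials that have such an arrival or, in Case D, a pending arrival in $U_j$.

This preserves the law of the run. Its cost is charged to the handlings of the packet's sources and of the arrivals. Including the initial packet, the expected running time is
$$\widetilde O\big((m+n)\,\Gamma(1+\kappa)^{L+1}\big).$$

*Answering queries.* Maintain an execution clock. At each node, store every recorded source there, with its packet's identifier, weight and clock time. Also store every context change there, with the clock interval during which it is in force. This takes $O(1)$ entries per handling.

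For $Q=S\times\{t_0\}$, collect the entries at $S$ whose state time is at most $t_0$. A packet has $v_{L+1}=1$ exactly when it has a collected source and its clock time is in no collected context interval. Sorting the entries therefore evaluates $Z(Q)$.

*Amplification.* Average a group of $\lceil32H_n(1+\kappa)^{L+1}/\alpha^2\rceil$ independent runs. By Chebyshev's inequality, the error exceeds $\alpha\max\{q(Q),\Gamma^{-L-1}\}$ with probability at most $1/16$.

Abandon a group if its running time or size exceeds 16 times the bound on its expectation. At query time, do the same if the number of entries at $S$ exceeds 16 times the bound on its expectation. Abandoned groups answer zero. By Markov's inequality, a group answers accurately with probability at least $3/4$. The median of $O(\log(1/\delta'))$ groups therefore fails with probability at most $\delta'$, and the resource bounds hold always.

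*Building the ladder.* The ladder of height zero is valid. Given a valid ladder of height $r$, put $\theta=\Gamma^{-r-1}$. Build the structure above with $\alpha=1/2$, choosing $\delta'$ so that it is accurate for all single states except with probability $\delta/(2(L+1))$. An estimate at most $\theta$ then implies $q(x,t)\le2\theta$. An estimate above $\theta$ implies $q(x,t)\ge\theta/2$.

For each $x$, binary search between the sentinels $-1$ and $t_r(x)+1$. Move the lower end on an estimate at most $\theta$, and the upper end otherwise. Let $t_{r+1}(x)$ be the final lower end. Since $q(x,t)$ is nondecreasing in $t$, the extended ladder is valid.

*Parameters.* Take
$$L+1=\Big\lceil\sqrt{\ln(1/p)/\ln(1+\kappa)}\,\Big\rceil,\qquad\Gamma=\big\lceil p^{-1/(L+1)}\big\rceil.$$
Then $\Gamma^{-L-1}\le p\le q(Q)$ for every influence query, and both $\Gamma$ and $(1+\kappa)^{L+1}$ are at most $\Psi(\kappa)$. Build the final structure with $\alpha=\epsilon/4$ and $\delta'=\delta/2$, and divide its answers by $p$. Lemma 1 gives the accuracy, and $\Psi(\kappa)$ absorbs all the logarithmic factors. ∎

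### A.3 Few Time Steps

**Proof of Theorem 1.** If $Q$ meets the context of $\pi$, all values vanish. Otherwise, follow the quantity
$$\Phi=\mathbf 1[Q\cap B\ne\emptyset]+v_{j+1}(A,P,B)$$
as the trial changes its current packet. It starts at $v_{j+1}(\pi)$ and ends with mean $v_j(\pi)$.

Drawing outgoing transmission times and settling arrivals in $U_{j+1}$ are steps of the level-$(j+1)$ search, so they preserve the conditional mean of $\Phi$. The only other operation is making $A_t$ the source set. This increases $\Phi$ by
$$\Delta_t=v_{j+1}(A_t,P_t,B_t)-v_{j+1}(\emptyset,P_t,B_t)\ge0.$$
Since $Y=\sum_t\Delta_t$, (T1) follows.

Let $W$ be the set of nodes of $A_t$. Couple the two searches using the same transmission times. Their outcomes differ only if some path from $W$ to $S$ has length at most $t_0-t$. For $j<L$, validity gives $q(x,t)\ge\frac12\Gamma^{-j-1}$ for all $x\in W$, so Lemma 3 gives $\Delta_t\le\beta_j$. For $j=L$ this bound is trivial. Hence $\mathbb EY^2\le M\beta_j\mathbb EY$, which gives (T2).

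The cluster of each output packet can be coupled to lie within the remainder of the level-$j$ search. For each $t$, its expected value and load are therefore at most those of $\pi$ at level $j$. There are at most $2M$ outputs, which gives (T3).

A node is handled only if it is settled at a state of $U_j$, and then at most $2M+1$ times. This gives (T4). Lemma 5 with $\kappa=2M+1$ proves the theorem. ∎

### A.4 Continuous Time

We use two immediate properties. Enlarging the context can only shrink a cluster and its value. Also, with the links fixed, the cluster of a union of source sets is the union of their clusters.

**Proof of Claim 1.** The right side is contained in the left. Conversely, consider an allowed path to a state outside $C_1$. If it never meets $C_1$, it starts in $A\setminus A'$. Otherwise, consider the arc after its last state in $C_1$. This arc is neither a waiting arc nor a link into $U'$, so its head is in $X$. This proves the decomposition.

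The event that $(C_1,X)$ takes a given value depends only on links starting in that value of $C_1$. The second cluster uses none of those links. Equation (2) follows by separating the event that $C_1$ meets $Q$. ∎

**Proof of Claim 2.** Suppose $j<L$. The call has at most $n$ sources, all outside $U_{j+1}$, and $w(K)$ is at most the probability that they reach $Q$ in the whole link graph. Apply Lemma 3 to this graph with $s=t=0$, giving length $0$ to waiting arcs and open links and length $\infty$ to closed links. This yields $w(K)\le\beta_j$. For $j=L$ the bound is trivial.

Write $v=v_{U[b]}$ and $w=w(K)$. By Remark 1, $v$ agrees with $v_{j+1}$ on decoy packets. Condition on $F$, and apply (2) to the sources $A\cup F$ in both orders:
$$v(F,B)+\mathbb E[v(A,B')\mid F]=w+\mathbb E[v(F,B\cup C)\mid F].$$
Put $\Delta=v(F,B)-v(F,B\cup C)$, so that $0\le\Delta\le v(F,B)$. The last display becomes
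$$\mathbb E[\Delta\mid F]=w-\mathbb E[v(A,B')\mid F]\le w.\tag{5}$$
Applying (2) once more, with $U[c]\subseteq U[b]$, gives
$$\mathbb E[w(K_1)+w(K_2)]=\mathbb E\,v(A,B')\le w.$$
Together with (5), this gives $\mathbb EY_K=w$.

An exit set is determined by links starting before $b$. Its cluster is the part of $C_{U[b]}(A,B)$ at times at least $b$, and uses only later links. A union bound over the $h$ exit sets gives $\mathbb E\,v(F,B)\le hw$. By (5),
$$\mathbb E\Delta^2\le\mathbb E\big[v(F,B)\,\mathbb E[\Delta\mid F]\big]\le hw^2\le h\beta_jw.$$
Also $w(K_1)+w(K_2)\le2\beta_j$, so its second moment is at most $2\beta_jw$. Hence $\mathbb EY_K^2\le2h\beta_jw+4\beta_jw$. ∎

**Proof of Claim 3.** Take $h+1$ independent copies of the links starting before $b$. They give independent, identically distributed exit sets $E_0,\dots,E_h$. Use one common copy of all later links. Let $d_i$ be the first time of node $x$ in $C_{U[b]}(E_i,B)$, or $\infty$ if there is none. The variables $d_0,\dots,d_h$ are exchangeable.

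Let $F=E_1\cup\dots\cup E_h$, and form $C_{U[b]}(A,B)$ using copy $0$ and the common links. By Claim 1,
$$C_{U[b]}(A,B)\setminus C_{U[b]}(F,B)$$
has the law of $\widetilde C$. Suppose it contains $(x,t)$ with $t\ge b$. Then $d_0\le t$. Also $d_i>t$ for all $i\ge1$, since otherwise waiting arcs would put $(x,t)\notin B$ in the decoy cluster. So $d_0$ is the unique minimum, which has probability at most $1/(h+1)$. ∎

**Proof of Claim 4.** Say that a set *meets* if it contains some $(x,t)$ with $t\le s$. For a call on $[a,b)$, say that it *meets early* if it contains such a state with $t<b$.

Let $u^-(K)$ be the probability that the call's cluster meets early. Let $\tilde u(K)$ be the probability that $\widetilde C$ meets, averaged over the decoys. Monotonicity in the context and Claim 3 give
$$\tilde u(K)\le u(K),\qquad\tilde u(K)\le u^-(K)+\frac1{h+1}.\tag{6}$$

Fix a call with children. By Claim 1, we may realize $\widetilde C=C_1\sqcup C_2$, where $C_1$ is drawn in Step 6 and $C_2$ is a fresh cluster of $K_2$. In particular,
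$$\mathbb E\,u(K_i)=\Pr[C_i\text{ meets}]\le\tilde u(K)\qquad(i=1,2).\tag{7}$$

If $C_1$ contains a state of $x$ before time $c$, the context of $K_2$ contains all later states of $x$. Then $C_2$ contains no state of $x$. Thus the two children cannot both meet early, and either event makes $\widetilde C$ meet early for $K$. Hence
$$\mathbb E[u^-(K_1)+u^-(K_2)]\le u^-(K).\tag{8}$$

Apply the first bound in (6) to $K_1$. For $K_2$, use the first bound when $C_1$ does not meet, and the second when it does. This gives
$$\begin{aligned}\mathbb E[\tilde u(K_1)+\tilde u(K_2)]&\le\Pr[C_1\text{ meets}]+\Pr[C_2\text{ meets},\ C_1\text{ does not}]\\&\qquad+\frac{\Pr[C_1\text{ meets}]}{h+1}+\mathbb E\,u^-(K_2)\\&\le\Big(1+\frac1{h+1}\Big)\tilde u(K)+u^-(K).\end{aligned}$$

By (8), the expected sum of $u^-$ at any depth is at most $u(K_0)$. The expected sum of $\tilde u$ at depth $r\le h$ is therefore at most
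$$\Big(1+\frac1{h+1}\Big)^r(r+1)\,u(K_0)\le3(r+1)\,u(K_0).$$
By (7), the expected sum of $u$ at depth $r\ge1$ is at most $6r\,u(K_0)$. The total is at most $(1+3h(h+1))\,u(K_0)\le7h^2u(K_0)$. ∎

**Proof of Theorem 2.** By Claim 1, the root call of a trial satisfies
$$\mathbb E\,w(K_0)=v_j(\pi)-v_{j+1}(\pi),\qquad\mathbb E\,u(K_0)\le u_j(\pi;x,s).$$
If $b=a+1$, every link used by the call ends at time at least $b$, so its output has value exactly $w(K)$. By Claim 2, the expected sum of $w(K)$ at each depth is at most $v_j(\pi)$.

Reveal the recursion depth by depth, replacing $w(K)$ by $Y_K$ for each call with children. By Claim 2 this is a martingale ending at $Y$, which proves (T1). Calls at the same depth use conditionally independent draws, and $w(K_0)\le\beta_j$. Hence
$$\operatorname{Var}Y\le\big(1+h(2h+4)\big)\beta_jv_j(\pi),$$
which gives (T2).

The outputs of a call have expected total unsigned value at most $2h\,w(K)$. The same union bound over exit sets bounds their expected total load by $2h\,u(K)$. Summing over calls, and using Claim 4 for the load, gives (T3) with factors $2h(h+1)$ and $14h^3$.

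For (T4), take $s=t_j(x)$. The first state of $x$ in a call's cluster is a source or the end of an accepted link, so it lies in $U_j$. Thus $u(K)$ is the probability that this cluster contains any state of $x$. In expectation:

- Steps 2 and 4 each handle $x$ at most $h\,u(K)$ times.
- The draws in Steps 3 and 6 each handle it at most $u(K)$ times.
- The outputs handle it at most $2h\,u(K)$ times.

The trial's initial draw handles $x$ with probability at most $u_j(\pi;x,s)$. By Claim 4, (T4) holds with factor $1+7h^2(4h+2)$.

Since $h\ge2$, all these factors are at most $36h^3$. As $h=O(\log(n\rho/\epsilon))$, Lemma 5 proves the theorem. ∎

### A.5 Multiple Products

**Proof of Corollary 1.** For each product, build an oracle with accuracy $\gamma=\epsilon/(2b)$ and failure probability $\delta/(|\mathcal L|(n+1)^b)$. With probability at least $1-\delta$, all answers on sets of size at most $b$ are accurate.

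Repeatedly add the feasible eligible pair with the largest estimated gain, until none remains. An addition changes the gains of only one product, so each product needs $O(bn)$ queries. This gives the running time.

Write $f=\sum_if_i$ for the objective, $R$ for the output, and $O$ for an optimum. The function $f$ is monotone and submodular, being a weighted expectation of coverage functions. A true gain $g$ for product $i$ is estimated with error at most $\gamma g+2\gamma f_i(R)$.

The constraints form two partition matroids. The first $k$ choices therefore make at most $2k$ elements of $O\setminus R$ infeasible (Du, Liang, Balcan and Song, 2013, Claim 1). Order these elements by the time they become infeasible, and assign the $r$th to step $\lceil r/2\rceil$. Each is feasible at its assigned step, and each step receives at most two.

Suppose $z$, of product $i$, is assigned to a step that gains $g_k$ for product $i_k$. The greedy rule and submodularity give
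$$(1-\gamma)\big(f(R\cup\{z\})-f(R)\big)\le(1+\gamma)g_k+2\gamma f_{i_k}(R)+2\gamma f_i(R).$$
Each product occurs at most $b$ times in $O$ and in $R$. Summing over $z$ yields
$$(1-\gamma)\big(f(O)-f(R)\big)\le(2+2\gamma+6\gamma b)\,f(R).$$
Therefore $f(R)\ge\frac{1-\gamma}{3+7\gamma b}\,f(O)\ge(1/3-\epsilon)\,f(O)$. ∎
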